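# The Computational Threshold of Bayesian Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strong the agents' pairwise biases can be before Bayesian decisions under Mallows' model become intractable in the worst case. We attach to each profile and dispersion $\varphi$ a spectral quantity $\kappa$, the *crossing bias*. When $\kappa\le 1$, near-optimal decisions can be computed in randomized polynomial time for every bounded loss and every prior generated by independent utilities. When $\kappa\le1+\delta$ is allowed, it is NP-hard, even under the uniform prior, to order two alternatives whose posterior order is almost certain. In terms of the spectral norm of the $m\times m$ margin matrix $W$, the threshold over these priors lies at $\ln(1/\varphi)\|W\|=2\pi/\ln m$.

## 1 INTRODUCTION

Rank aggregation is often a problem of inference. Voters, graders, or search engines report noisy versions of a true ranking, and a Bayesian decision maker minimizes the posterior expected loss (Azari Soufiani et al., 2014). Under the model of Mallows (1957), exact minimization is NP-hard. However, a posterior sampler gives near-optimal decisions for all bounded losses.

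Hughes, Hwang, and Xia (2015) analyzed such a sampler, based on adjacent transpositions. Their bound on its mixing time is polynomial in $\varphi^{-k_{max}}$ and $d_{max}$, where $k_{max}$ is the maximum cut of the absolute majority margins and $d_{max}$ is the largest ratio of prior probabilities. Their hardness result needs an exponentially small $\varphi$. They asked whether rapid mixing or hardness for randomized algorithms can be proved, and whether other chains can be analyzed. Behind these questions is the following one:

*How biased can a profile be before no efficient algorithm can make good Bayesian decisions?*

**Our contributions.** We locate the threshold. Let $\beta=\ln(1/\varphi)$, let $W$ be the matrix of majority margins, and let $\rho(W)$ be the spectral radius of the matrix of their absolute values. The crossing bias $\kappa$ is given in Definition 2. Theorems 2 and 4 establish the following table, in which $c$ is a constant.

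| Restriction | Polynomial time, random-utility priors | NP-hard, random-utility priors | NP-hard, uniform prior |
|---|---|---|---|
| $\kappa\le c$ | $c\le1$ | $c>1$ | $c>1$ |
| $\beta\rho(W)\le c$ | $c\le4$ | $c>4$ | $c>4$ |
| $\beta\Vert W\Vert\le c/\ln m$ | $c<2\pi$ | $c>2\pi$ | $c\ge500$ |

Only the entry $500$ lacks a matching constant. The crossing bias also gives the threshold for each individual pattern of margins. Take any fixed pattern, and allow fine cloning, disjoint copies, and small perturbations. The resulting class is tractable if the pattern has crossing norm below 1, and NP-hard if the norm exceeds 1.

Our chain removes an alternative and reinserts it. For $\kappa<1$ it reaches accuracy $\epsilon$ in $\frac{m}{1-\kappa}(\beta k_{max}+\ln\epsilon^{-1})$ steps (Theorem 3). Thus $\varphi^{-k_{max}}$ is replaced by its logarithm, and $d_{max}$ disappears. A change of chain is necessary: adjacent transpositions can need $\exp(m^{\Omega(1)})$ steps even when $\kappa\to0$ (Proposition 1).

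The main idea is that the worst priors give each alternative only two possible utilities. Such a prior is a diagram of chords, and its posterior is an Ising model in which two alternatives interact only if their chords cross.

**Related Work and Discussions.** Computing a maximum likelihood ranking is NP-hard (Bartholdi et al., 1989), even for three votes (Peters, 2026; Madarasi, 2026). Braverman and Mossel (2009) compute it efficiently when the votes are drawn from the model with fixed dispersion. For biased adjacent transpositions, Bhakta et al. (2013) give slowly mixing examples, and Greaves and Zhu (2026) prove a sharp spectral gap bound for monotone biases. Our conditions assume neither random votes nor a transitive majority.

Sharp thresholds are known for spin systems on bounded-degree graphs (Sly, 2010; Sly and Sun, 2014) and for Ising models with spectral constraints (Eldan et al., 2022; Galanis et al., 2024). The latter threshold is independent of the dimension, unlike the one in the last row above. We follow these hardness proofs in weakly coupling gadgets that have two phases. We must also handle arbitrary patterns, produce a hard decision, and eliminate the prior.

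Several other tools have earlier sources. Cantwell and Moore (2022) treat rankings as continuous spins. The condition $\beta\rho(W)<4$ alone can be obtained from the spectral Dobrushin criterion of Hayes (2006). Our reduction to two-point priors is in the spirit of Lovász and Simonovits (1993) and Ordentlich and Polyanskiy (2022). The logarithm in Theorem 1 is that of triangular truncation, whose classical extremal example is a Hilbert matrix (Kwapień and Pełczyński, 1970). The Ising estimate in Lemma 5 uses the Bochner method of Boudou et al. (2006). Related estimates appear in Wang (2026), Chen and Wang (2026), and Guo et al. (2026). We include its proof and claim no novelty for it.

## 2 PRELIMINARIES

There are $m$ alternatives and a profile $R$ of $n$ linear orders. Let $w_{ab}$ be the number of votes with $a\succ b$ minus the number with $b\succ a$, and let $W=(w_{ab})$. Under Mallows' model with dispersion $\varphi\in(0,1)$, the likelihood of a ranking $V$ is proportional to $\varphi^{\mathrm{KT}(V,R)}$, where $\mathrm{KT}(V,R)=\sum_{a\succ_Vb}(n-w_{ab})/2$. Throughout,
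$$\beta=\ln(1/\varphi),\qquad B=\beta W/4 .$$
The *exact Top-$k$ loss* of an alternative is 0 if it is among the first $k$ in the true ranking, and 1 otherwise.

**Definition 1.** *A* random-utility prior *draws independent real utilities $x_a\sim\nu_a$ and ranks the alternatives by decreasing utility. No two of the $\nu_a$ may share an atom.*

This includes the uniform, Plackett–Luce, and Thurstone priors. With $\nu=\prod_a\nu_a$, the posterior of the utilities is
$$\mu(dx)\propto e^{H(x)}\nu(dx),\qquad H(x)=\sum_{a\ne b}B_{ab}\operatorname{sgn}(x_a-x_b).\tag{1}$$
In computational statements, the input consists of $R$, a rational $\varphi$, and a prior that is either uniform or has finitely supported utilities with rational data.

We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\rho(A)$ for the spectral norm of $(|A_{ab}|)$. The product $\circ$ and the function $\tanh$ act entrywise.

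**Definition 2.** *A* chord diagram *assigns to each alternative a pair $(p_a,q_a)$ of reals, with all $2m$ endpoints distinct. Its* crossing matrix *is*
$$X_{ab}=\tfrac12\big[\operatorname{sgn}(p_a-p_b)-\operatorname{sgn}(p_a-q_b)-\operatorname{sgn}(q_a-p_b)+\operatorname{sgn}(q_a-q_b)\big].$$
*The* crossing norm *of a skew-symmetric matrix $A$ is $\|A\|_\times=\max_X\|A\circ X\|$, over all chord diagrams. The* crossing bias *of an instance is $\kappa=\|\tanh B\|_\times$.*

We have $X_{ab}=\pm1$ when the two chords *cross*, meaning that their endpoints alternate, and $X_{ab}=0$ otherwise. The matrix $A\circ X$ is symmetric. Reflecting the line negates $X$, so $\|A\|_\times=\max_X\lambda_{max}(A\circ X)$.

Suppose that each $\nu_a$ is supported on $\{p_a,q_a\}$. Put $\sigma_a=1$ if $x_a=p_a$ and $\sigma_a=-1$ otherwise. The coefficient of $\sigma_a\sigma_b$ in $\operatorname{sgn}(x_a-x_b)$ is $X_{ab}/2$, so
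$$\mu(\sigma)\propto\exp\Big(\tfrac12\sigma^{\mathsf T}(B\circ X)\sigma+\sum_a\theta_a\sigma_a\Big).\tag{2}$$
Every vector $\theta$ is obtained from a suitable choice of prior odds.

A *$K$-replica* of $A$ is built as follows. Replace each entry $A_{ij}$ by a $K\times K$ block of entries $A_{ij}/K$, and take a direct sum of copies of the result and a zero matrix. This preserves $\|A\|$ and $\rho(A)$. Let $\mathcal F(A,\delta)$ be the class of instances in which $B$ is within Frobenius distance $\delta$ of a $K$-replica of $A$, for some $K\ge1/\delta$.

**Theorem 1.** *Let $A$ be an $m\times m$ skew-symmetric matrix.*

*(i) $\|A\|_\times\le\rho(A)\le\|A\|_F$.*

*(ii) $\|A\|_\times\le\frac2\pi(\ln m+2)\|A\|$.*

*(iii) Every replica of $A$ has crossing norm at most $\|A\|_\times$.*

*(iv) Every instance has $\kappa\le\rho(B)$ and $\kappa\le\|B\|_\times+\max_a\sum_bB_{ab}^2$.*

**Proof:** Part (i) follows from $|X_{ab}|\le1$. Part (iv) follows from (i) and the bounds $|\tanh u|\le|u|$ and $|\tanh u-u|\le u^2$, because $\rho$ is at most the largest absolute row sum.

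For (ii), we may take the endpoints to be $1,\dots,2m$. For integers $|r|<2m$, the finite Fourier series of the sawtooth function reads
$$\operatorname{sgn}(r)=\frac rm+\frac1m\sum_{k=1}^{m-1}\cot\frac{\pi k}{2m}\,\sin\frac{\pi kr}{m}.$$
The linear term cancels in $X_{ab}$. With $z_{ka}=e^{i\pi kp_a/m}-e^{i\pi kq_a/m}$, we get
$$X_{ab}=\frac1{2m}\sum_{k=1}^{m-1}\cot\frac{\pi k}{2m}\,\operatorname{Im}(z_{ka}\overline{z_{kb}}).$$
Since $0\le\cot u\le1/u$ on $(0,\pi/2]$, every real vector $v$ satisfies
$$|v^{\mathsf T}(A\circ X)v|\le\|A\|\sum_av_a^2\sum_{k=1}^{m-1}\frac{|z_{ka}|^2}{\pi k}.$$
Here $|z_{ka}|^2=2-2\cos k\alpha_a$, where $\alpha_a=\pi(p_a-q_a)/m$. Young (1913) proved that $\sum_{k=1}^r\cos(k\alpha)/k\ge-1$ for all $r$ and $\alpha$. The inner sum is therefore at most $\frac2\pi(\ln m+2)$.

For (iii), it suffices to consider one copy. Fix a diagram and a unit vector $(v_{ik})$. By exchanging the endpoints of chords, assume that $v\ge0$. Put $u_i=K^{-1/2}\sum_kv_{ik}$, so that $\|u\|\le1$. Independently for each $i$, select clone $k$ with probability proportional to $v_{ik}$, or arbitrarily if $u_i=0$. Let $X'$ be the crossing matrix of the selected chords. The quadratic form at $v$ equals $E[u^{\mathsf T}(A\circ X')u]\le\|A\|_\times$. □

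## 3 HARDNESS ABOVE THE THRESHOLD

Fix $0<\delta<1/10$. In the PAIRDECISION problem we are given an instance and two alternatives $c,d$. We are promised that one of the events $c\succ d$ and $d\succ c$ has posterior probability at least $1-\delta$, and we must say which. An approximate posterior sampler solves this problem, so its NP-hardness rules out efficient samplers unless $\mathsf{NP}=\mathsf{RP}$.

**Theorem 2.** PAIRDECISION *is NP-hard on each of the following classes.*

*(i) Instances with two-point utilities, $\beta\rho(W)\le4+\delta$, and $\beta\|W\|\le(2\pi+\delta)/\ln m$, in which $c$ or $d$ is always ranked first.*

*(ii) Instances with the uniform prior, $\beta\rho(W)\le4+\delta$, and $\beta\|W\|\le500/\ln m$.*

*(iii) Instances in $\mathcal F(A,\delta)$ with the uniform prior, for any fixed rational skew-symmetric $A$ with $\|A\|_\times>1$.*

In (i) and (ii), Theorem 1 gives $\kappa\le1+\delta/4$.

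**Proof:** It suffices to construct a real skew-symmetric $B$ with entries in $[-1,1]$, to polynomial precision. Indeed, put $\varphi=m^3/(m^3+1)$, and choose skew-symmetric even integers $w_{ab}$ within 2 of $4m^3B_{ab}$. These margins are realized by polynomially many votes (McGarvey, 1953). Each entry of $B$ changes by $O(m^{-3})$. Hence all our norms change by $O(m^{-2})$, and all posterior probabilities by a factor $1+O(1/m)$. Prior odds can likewise be rounded with relative error $m^{-2}$.

We reduce from the following SIGN problem. Integers $e_{uv}$, $0\le u<v<g$, are given in unary. We are promised that $z_0z_1$ takes the same value $\chi$ at all maximizers of $\sum e_{uv}z_uz_v$ over $\{\pm1\}^g$, and we must find $\chi$.

To see that SIGN is NP-hard, take a MAXCUT instance with $r$ vertices and target $k$. In 0–1 variables $s$ and $t_v$, consider
$$2\,\mathrm{cut}(t)-(2k-1)s-2r(1-s)\sum_vt_v .$$
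Its maximum with $s=0$ is 0. Its maximum with $s=1$ is odd, and is positive exactly when some cut has size at least $k$. Substitute $s=(1+z_0z_1)/2$ and $t_v=(1+z_0z_v)/2$, multiply by 4, and drop the constant term. The result is a SIGN instance.

Let $G=g+\sum|e_{uv}|$. By adding unused variables, we may assume that $G$ is large. Each variable will be represented by a copy of the following gadget.

**Definition 3.** *Let $A$ be an $N\times N$ skew-symmetric matrix, let $X$ be the crossing matrix of a chord diagram, and let $I$ be a nonempty set of pairwise crossing chords. For $y\in[-1,1]^N$ put*
$$\Phi(y)=\frac1N\Big(\tfrac12y^{\mathsf T}(A\circ X)y+\sum_ih(y_i)\Big),\qquad \ell(y)=\frac1{|I|}\sum_{i\in I}y_i,$$
*where $h(s)$ is the entropy, in nats, of a sign with mean $s$. Let $\Phi^*=\max\Phi$, and let $\ell^*$ be the largest value of $\ell$ at a maximizer. For a positive integer $C$, these data form a* $C$-seed *if $\rho(A)\le C$, $|I|\ge N/C$, $\ell^*\ge1/C$, and for all $0<\xi\le1$,*
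$$|\ell(y)|\ge\ell^*+\xi\quad\Longrightarrow\quad\Phi(y)\le\Phi^*-\xi^C/C .\tag{3}$$

**Lemma 1.** *Fix $C$. From a $C$-seed and a* SIGN *instance one can construct, in polynomial time, an instance with two-point utilities and $G\le m\le NG^{3C+8}$ such that:*

*(a) $B$ is within Frobenius distance $O(1/G)$ of a $K$-replica of $A$ with $K\ge G$. Its entries lie in $[-1,1]$, and the prior log-odds are $O(m)$.*

*(b) The highest endpoint is $p_d$, followed by the two endpoints of $c$.*

*(c) The posterior probability of $\sigma_d=\chi$ tends to 1 as $G\to\infty$, uniformly in $N$.*

**Proof:** Let $\eta=G^{-C-2}$ and $K=\eta^{-3}$. Take the endpoints of the seed to be $1,\dots,2N$. Create alternatives $(v,i,k)$ for $0\le v<g$, $1\le i\le N$, and $1\le k\le K$. The chord of $(v,i,k)$ is chord $i$ translated by an offset in $(0,1/4)$, with all offsets distinct. Call the alternative a *port* if $i\in I$. Any two ports cross.

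The intervals spanned by the chords in $I$ intersect pairwise, so they contain a common half-integer $q_d$. Add $d$ with chord $(2N+3,q_d)$ and $c$ with chord $(2N+2,2N+1)$. Then (b) holds, and $d$ crosses every port.

Set the entry of $B$ from $(v,i,k)$ to $(v,j,k')$ to $A_{ij}/K$. For a crossing pair we can prescribe any coupling in (2), by choosing an entry of $B$ of the same magnitude. We prescribe

- $\eta NKe_{uv}/(K|I|)^2$ between each port of copy $u$ and each port of copy $v$, for $u<v$;
- $G/(K|I|)$ between $d$ and each port of copy 1.

All other entries are zero. The prescribed entries have Frobenius norm at most $2C\eta G+2G/\sqrt K=O(1/G)$.

Let $y^v_i$ be the mean of $\sigma_{(v,i,k)}$ over $k$, and write $\ell_v=\ell(y^v)$. Choose the prior odds so that the linear term in (2) is $\eta NK\ell_0$. This gives (a). Define
$$Q(z)=z_0+\sum_{u<v}e_{uv}z_uz_v,\qquad \Psi(y)=\sum_v\Phi(y^v)+\eta\,Q(\ell_0,\dots,\ell_{g-1}).$$
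The number of ways for $K$ signs to have a feasible mean $s$ lies between $e^{Kh(s)}/(K+1)$ and $e^{Kh(s)}$. Hence each feasible $y$ has posterior probability proportional to
$$\exp\big(NK\Psi(y)+O(GN\ln K)\big).\tag{4}$$
The interaction $G\sigma_d\ell_1$ is absorbed in the error term.

Let $Q^*$ be the maximum of $Q$ on $\{\pm\ell^*\}^g$, and put $\Psi^*=g\Phi^*+\eta Q^*$. Since $\Phi$ is even, $\Psi$ takes the value $\Psi^*$. Rounding the coordinates gives a feasible $y$ with $\Psi(y)\ge\Psi^*-O(G\ln K/K)$.

**Claim 1.** *If $\chi\ell_1\le\ell^*/2$, then $\Psi(y)\le\Psi^*-\frac38\eta(\ell^*)^2$.*

**Proof:** On $[-1,1]^g$, the function $Q$ is bounded by $G$ in absolute value and is $2G$-Lipschitz in the maximum norm. Put $\xi=(\ell^*)^2/(16G)$. For large $G$ we have $\xi^C/C\ge3\eta G$. If some $|\ell_v|\ge\ell^*+\xi$, then (3) gives $\Psi(y)\le\Psi^*-\eta G$, which suffices.

Otherwise, let $z$ be the nearest point of $[-\ell^*,\ell^*]^g$ to $(\ell_v)$. Passing to $z$ changes $Q$ by at most $(\ell^*)^2/8$. By multilinearity, $Q(z)=E\,Q(Z)$, where $Z\in\{\pm\ell^*\}^g$ has independent coordinates and mean $z$. With probability at least $1/4$ we have $Z_1=-\chi\ell^*$. In that event, either $Z_0<0$ or $Z/\ell^*$ does not maximize the SIGN form. All values of that form have the same parity, so in both cases $Q(Z)\le Q^*-2(\ell^*)^2$. Thus $Q(z)\le Q^*-(\ell^*)^2/2$. □

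There are $(K+1)^{gN}$ feasible vectors $y$. By (4) and Claim 1,
$$\Pr(\chi\ell_1\le\ell^*/2)\le\exp\Big(-N\big[\tfrac38K\eta/C^2-O(G\ln K)\big]\Big)=o(1),$$
because $K\eta=G^{2C+4}$. Given all other spins with $\chi\ell_1>\ell^*/2$, the probability of $\sigma_d=-\chi$ is $(1+e^{2G\chi\ell_1})^{-1}\le e^{-G/C}$. This proves (c). □

**Lemma 2.** *(a) Every $A$ with $\|A\|_\times>1$ is the matrix of a $C$-seed for some $C$.*

*(b) For every $\lambda>1$ there is a $C$ such that, for all $N\ge3$, there is an explicit $C$-seed of size $N$ with*
$$\rho(A)=\lambda,\qquad \|A\|\le\frac{\lambda\pi}{2\ln(N/2)}.$$

**Proof:** For (a), choose a diagram with $\lambda_{max}(A\circ X)>1$. Since $h(s)=\ln2-s^2/2+O(s^4)$, the origin does not maximize $\Phi$. Take $I=\{i\}$, where $y_i\ne0$ at some maximizer. Then $\ell^*>0$, because $\Phi$ is even.

The set $Y$ of maximizers is a compact subset of the open cube, since $h$ has infinite inward slope at $\pm1$. Łojasiewicz's (1959) inequality states that a real-analytic function $F$ with nonempty zero set $Y$ satisfies $|F(y)|\ge c_0\operatorname{dist}(y,Y)^\alpha$ on each compact subset of its domain, for some $c_0,\alpha>0$. Apply it to $F=\Phi^*-\Phi$ on a compact neighborhood of $Y$. On the rest of the closed cube, $F$ is bounded away from zero. Since $|\ell(y)|\ge\ell^*+\xi$ implies $\operatorname{dist}(y,Y)\ge\xi$, condition (3) holds for large $C$.

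For (b), take $q_i=i$, $p_i=N+i$, and $I=\{1,\dots,N\}$. Then $X_{ij}=\operatorname{sgn}(i-j)$. For $i\ne j$ put
$$A_{ij}=\frac{\lambda}{D\sin(\pi(i-j)/N)},\qquad D=\sum_{k=1}^{N-1}\frac1{\sin(\pi k/N)}\ge\frac{2N}\pi\ln\frac N2 .$$
The matrix $A\circ X=(|A_{ij}|)$ has all row sums equal to $\lambda$, so $\rho(A)=\lambda$. The matrix $A$ is skew-circulant. It has orthogonal eigenvectors $(e^{\sqrt{-1}\pi(2r+1)j/N})_j$ for $0\le r<N$, with eigenvalues of modulus
$$\frac\lambda D\left|\sum_{k=1}^{N-1}\frac{\sin((2r+1)\pi k/N)}{\sin(\pi k/N)}\right|=\frac\lambda D\,|N-1-2r| .$$
Thus $\|A\|\le\lambda N/D$, as required.

Let $\phi(s)=\lambda s^2/2+h(s)$. Its derivative $\lambda s-\operatorname{artanh}s$ is strictly concave on $[0,1)$ and has one positive zero $s^*$, at which $\phi''(s^*)<0$. Hence $\phi(s)\le\phi(s^*)-c_0(|s|-s^*)^2$ on $[-1,1]$, where $c_0>0$ depends only on $\lambda$. Since $y^{\mathsf T}(A\circ X)y\le\lambda\|y\|^2$,
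$$\Phi(y)\le\phi(s^*)-\frac{c_0}N\sum_i(|y_i|-s^*)^2 ,$$
with equality at the constant vector $s^*$. Therefore $\ell^*=s^*$. If $|\ell(y)|\ge s^*+\xi$, Jensen's inequality gives $\Phi(y)\le\Phi^*-c_0\xi^2$. □

The next lemma simulates the prior by adding alternatives with very small margins.

**Lemma 3.** *Consider an instance with $m_0$ alternatives, entries $|B_{ab}|\le1$, two-point utilities with log-odds $O(m_0)$, and highest endpoint $p_d$. In polynomial time it can be extended to an instance with the uniform prior and $m=O(m_0^{74})$ alternatives such that, as $m_0\to\infty$:*

*(a) The new entries of $B$ have Frobenius norm $O(1/m_0)$.*

*(b) The posterior of the order of the old alternatives changes by $o(1)$ in variation distance.*

*(c) Alternative $d$ is among the first $\lfloor m/2\rfloor$ with probability $\Pr(\sigma_d=1)+o(1)$. It is exactly in position $\lfloor m/2\rfloor$ with probability $e^{-\Omega(m_0^4)}$.*

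**Proof:** We first smooth the prior. Only the order of the endpoints matters, so we may move them. Write $P_a=e^{p_a}$ and $Q_a=e^{q_a}$. Put $P_d=2.5$, and space the other values equally across $[1.1,1.5]$. Replace the prior of $a$ by the one under which $t=e^{x_a}$ has density on $[1,e]$ proportional to
$$\exp\big(\zeta_at-m_0^{16}(t-P_a)^2(t-Q_a)^2\big).$$
Here $\zeta_a(P_a-Q_a)$ is the original log-odds, so $\zeta_a=O(m_0^2)$.

Consider the windows of radius $m_0^{-5}$ around $P_a$ and $Q_a$. Outside them the quartic term is $\Omega(m_0^4)$, whereas within $m_0^{-8}$ of a root it is $O(1)$. Since $|H|\le m_0^2$, all alternatives lie in their windows with posterior probability $1-e^{-\Omega(m_0^4)}$. Reflection about $(P_a+Q_a)/2$ preserves the quartic and exchanges the windows. Their prior odds are therefore the original odds times $e^{O(m_0^{-3})}$. So the posterior of the occupied windows is within $o(1)$ of (2).

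The utility $x_a$ now has prior density on $[0,1]$ proportional to
$$\exp\Big(s+\sum_{k=1}^4\Lambda_{ak}F_k(s)\Big),\qquad F_k(s)=\frac{e^{ks}-1}{e^k-1},\qquad \Lambda_{ak}=O(m_0^{16}).$$

Suppose that the prior density of $a$ contains a factor $e^{\Lambda F(s)}$, where $F$ is a continuous distribution function on $[0,1]$. For a small $j>0$, delete this factor and add $|\Lambda|/(2j)$ new alternatives, rounded to an integer. Each new alternative $b$ has prior distribution $F$ and a single nonzero margin, $B_{ab}=\pm j/2$ with the sign of $\Lambda$. Integrating out $x_b$ in (1) produces the factor
$$e^{\pm j}F(x_a)+e^{\mp j}(1-F(x_a))=\exp\big(\pm j(2F(x_a)-1)+O(j^2)\big).$$
Together, the new alternatives restore $e^{\Lambda F(x_a)}$ up to a constant and a factor $e^{O((1+|\Lambda|)j)}$. The new entries have squared Frobenius norm $O((1+|\Lambda|)j)$.

Apply this operation to the $4m_0$ factors $e^{\Lambda_{ak}F_k}$, with $j=m_0^{-19}$. There are now $O(m_0^{36})$ alternatives, each with prior density proportional to $e^{ks}$ for some $k\in\{1,2,3,4\}$. Apply it again to all of them, with $F(s)=s$ and $j=m_0^{-38}$. All priors are now uniform on $[0,1]$, and $m=O(m_0^{74})$.

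In each round, the sum of the quantities $(1+|\Lambda|)j$ is $O(m_0^{-2})$. This proves (a). It also shows that the posterior density of the old utilities changes by a factor $e^{O(m_0^{-2})}$, which proves (b).

The alternatives of the second round form a $1-O(m_0^{-38})$ fraction of all alternatives. Given the other utilities, they are independent with densities $1+o(1)$ on $[0,1]$. By Hoeffding's inequality, the utility in position $\lfloor m/2\rfloor$ lies in $(0.45,0.55)$ with probability $1-e^{-\Omega(m)}$. Since $\ln1.5<0.45$, $\ln2.5>0.55$, and $m\ge m_0^4$, part (c) follows. □

We can now finish the proof of Theorem 2. In Lemma 1, $d\succ c$ holds exactly when $\sigma_d=1$, so solving PAIRDECISION reveals $\chi$.

For (i), use Lemma 2(b) with a rational $\lambda\in(1,1+\delta/10)$ and $N=G^r$, for a constant $r$. Then $\beta\rho(W)\le4\lambda+o(1)$, and
$$\beta\|W\|\ln m\le2\pi\lambda\,\frac{r+3C+8}{r}+o(1).$$
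The last expression is below $2\pi+\delta$ for large $r$ and $G$. For (ii), apply Lemma 3 to these instances, and note that $74(2\pi+\delta)<500$. For (iii), combine Lemma 2(a), Lemma 1, and Lemma 3. □

**Remarks:** In (i), one alternative has expected exact Top-1 loss at most $\delta$, and every other alternative has loss at least $1-\delta$. It is therefore NP-hard to find a decision with excess loss below $1-2\delta$. In (ii) and (iii), Lemma 3(c) shows that it is NP-hard to tell whether the expected exact Top-$\lfloor m/2\rfloor$ loss of $d$ is below $\delta$ or above $1-\delta$.

## 4 MARKOV CHAIN BELOW THE THRESHOLD

Algorithm 1 is the Gibbs sampler for (1). The weight in line 4 is constant between consecutive utilities of the other alternatives. A step therefore amounts to choosing one of $m$ positions for $a$ and drawing from $\nu_a$ restricted to the corresponding interval.

**Algorithm 1** Reinsertion chain.

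1. **Inputs:** the matrix $B$, the priors $\nu_a$, and a number of steps $T$.
2. Draw $x$ from $\nu$, and repeat lines 3 and 4 a total of $T$ times.
3. Choose an alternative $a$ uniformly at random.
4. Redraw $x_a$ from the distribution proportional to $\exp\big(2\sum_{b\ne a}B_{ab}\operatorname{sgn}(s-x_b)\big)\,\nu_a(ds)$.
5. **Return** the ranking induced by $x$.

**Theorem 3.** *Suppose that $\kappa<1$. For every random-utility prior, the reinsertion chain has spectral gap at least $(1-\kappa)/m$. Its output is within variation distance $\epsilon$ of the posterior once*
$$T\ge\frac m{1-\kappa}\big(S+\ln\epsilon^{-1}\big),\qquad\text{where } S=\sum_{a\ne b}|B_{ab}|\le\beta k_{max}.$$

**Proof:** The argument applies to any real skew-symmetric $B$. Let $x_{-a}$ denote the utilities other than $x_a$, and put
$$\mathcal E_\mu(f)=\sum_aE_\mu\operatorname{Var}_\mu(f\mid x_{-a}).$$
The Dirichlet form of the chain is $\mathcal E_\mu/m$, so the assertion about the gap is
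$$(1-\kappa)\operatorname{Var}_\mu(f)\le\mathcal E_\mu(f)\qquad\text{for all }f\in L^2(\mu).\tag{5}$$

**Lemma 4.** *Fix $B$. If (5) holds whenever each $\nu_a$ is supported on at most two points, then it holds for all random-utility priors.*

**Proof:** First consider finite supports, and use induction on the sum of their sizes. Fix $f$, and suppose that $\nu_a$ has at least three atoms. Then there is a nonzero function $\psi$ on these atoms satisfying the two linear conditions
$$E_\mu\psi(x_a)=0,\qquad E_\mu[\psi(x_a)f(x)]=0 .$$
The measure $\mu_t=(1+t\psi(x_a))\mu$ is a probability measure for $t$ in a maximal interval $[t_-,t_+]$, with $t_-<0<t_+$. Each $\mu_t$ has the form (1), with only $\nu_a$ changed. At both ends of the interval the support of $\nu_a$ is smaller, so (5) holds there.

The mean of $f$ does not depend on $t$, so $\operatorname{Var}_{\mu_t}(f)$ is affine in $t$. On the other hand,
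$$\mathcal E_{\mu_t}(f)=\sum_b\min_uE_{\mu_t}\big(f(x)-u(x_{-b})\big)^2$$
is concave in $t$. Hence (5) also holds at $t=0$.

For general priors, choose measurable maps $r^k_a:\mathbb R\to\mathbb R$ with $r_a^k(s)\to s$ as $k\to\infty$, whose ranges are finite and are disjoint for different $a$. Apply (5) to the images of the priors under these maps. Ties have probability zero, so $H(r^k(x))\to H(x)$ almost surely. For bounded continuous $f$, both sides of (5) converge by bounded convergence. Such functions are dense in $L^2(\mu)$. □

**Lemma 5.** *Let $\mu(\sigma)\propto\exp(\frac12\sigma^{\mathsf T}M\sigma+\theta^{\mathsf T}\sigma)$ on sign vectors, where $M$ is symmetric with zero diagonal. If $\lambda=\lambda_{max}(\tanh M)<1$, then $(1-\lambda)\operatorname{Var}_\mu(f)\le\mathcal E_\mu(f)$ for all $f$.*

**Proof:** Assume that $Ef=0$. Let $\sigma^a$ be $\sigma$ with coordinate $a$ flipped. Put $r_a(\sigma)=\sqrt{\mu(\sigma^a)/\mu(\sigma)}$ and $\nabla_au(\sigma)=u(\sigma)-u(\sigma^a)$. The rates $r_a$ define an irreducible chain that is reversible for $\mu$. Hence there is a function $u$ with
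$$f=\sum_ag_a,\qquad g_a=r_a\nabla_au.$$
Flipping coordinate $a$ preserves $\mu r_a$ and negates $\nabla_au$, so $E[g_a\mid\sigma_{-a}]=0$. By Cauchy–Schwarz,
$$Ef^2=\sum_aE\big[(f-E[f\mid\sigma_{-a}])\,g_a\big]\le\mathcal E_\mu(f)^{1/2}\Big(\sum_aEg_a^2\Big)^{1/2}.\tag{6}$$

For $a\ne b$, the form of $\mu$ gives
$$\mu(\sigma)\,r_a(\sigma)r_b(\sigma)\,e^{M_{ab}\sigma_a\sigma_b}=\big(\mu(\sigma)\mu(\sigma^a)\mu(\sigma^b)\mu(\sigma^{ab})\big)^{1/4}.$$
This quantity is the same at all four corners of the square $\{\sigma,\sigma^a,\sigma^b,\sigma^{ab}\}$. The sum of $\nabla_au\,\nabla_bu$ over these corners is $(\nabla_a\nabla_bu)^2\ge0$. Summing over squares and dividing by $\cosh M_{ab}$, we obtain
$$E\big[(1+\tanh(M_{ab})\sigma_a\sigma_b)\,g_ag_b\big]\ge0 .$$
Therefore
$$Ef^2\ge\sum_aEg_a^2-E\sum_{a\ne b}\tanh(M_{ab})(\sigma_ag_a)(\sigma_bg_b)\ge(1-\lambda)\sum_aEg_a^2 .$$
Combining this with (6) proves the lemma. □

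For two-point priors, (2) has $M=B\circ X$. The entries of $X$ lie in $\{0,\pm1\}$, so $\tanh M=(\tanh B)\circ X$ and $\lambda\le\kappa$. One-point priors only remove rows and columns, which cannot increase $\lambda$. Lemmas 4 and 5 now give (5).

The transition operator is an average of orthogonal projections, so it is positive semidefinite. Since $|H|\le S$, we have $d\nu/d\mu\le e^{2S}$, and hence $\|d\nu/d\mu\|_{L^2(\mu)}\le e^S$. The variation distance after $T$ steps is thus at most $e^{S-(1-\kappa)T/m}$. Finally, $S\le\beta k_{max}$ because some cut contains half of the total absolute weight. □

A small modification also handles the critical value $\kappa=1$.

**Theorem 4.** *On each of the following classes, the posterior can be sampled within variation distance $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

*(i) Instances with $\kappa\le1$, which include those with $\beta\rho(W)\le4$.*

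*(ii) Instances with $\beta\|W\|\le(2\pi-\delta)/\ln m$, for fixed $\delta>0$.*

*(iii) The class $\mathcal F(A,\delta)$, where $\|A\|_\times<1$ and $\delta$ is small enough in terms of $A$.*

*Consequently, for any explicitly listed decision space $\mathcal D$ and any efficiently computable loss in $[0,1]$, a decision within $\epsilon$ of optimal can be found with probability $1-\epsilon$ in polynomial time.*

**Proof:** We may assume that the supports are finite. For the uniform prior, let $x_a$ be uniform on $\{km+a:0\le k<K\}$. Each ranking then has prior probability between $\binom Km/K^m$ and $\binom{K+m-1}m/K^m$. Taking $K$ to be a large multiple of $m^2/\epsilon$ changes all posterior probabilities by a factor $1+O(\epsilon)$. All real weights below need only polynomially many bits of precision. When $m$ is bounded we can enumerate the utility vectors, so assume that $m$ is large.

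For (i), put $t_{ab}=\tanh B_{ab}$. There is a diagram in which all chords cross, so $\sum_bt_{ab}^2\le\kappa^2\le1$ for every $a$. Call a pair *heavy* if $|t_{ab}|>1-m^{-4}$. All other entries in the two rows of a heavy pair have magnitude at most $\sqrt2/m^2$. In particular, heavy pairs are disjoint.

Set these other entries and their transposes to zero. Among the alternatives in no heavy pair, multiply every $t_{ab}$ by $1-m^{-8}$. The first operation changes each entry of $B=\operatorname{artanh}t$ by $O(m^{-2})$, and the second changes it by at most $m^{-4}$. The new function $H'$ therefore satisfies $|H-H'|\le C_0$ for an absolute constant $C_0$.

Under $H'$, the heavy pairs are independent of everything else and can be sampled directly. The remaining alternatives have crossing bias at most $1-m^{-8}$, so Theorem 3 applies. Accept each resulting sample with probability $e^{H-H'-C_0}\ge e^{-2C_0}$. This rejection step recovers the posterior and multiplies the sampling error by at most a constant.

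For (ii), Theorem 1 gives
$$\kappa\le\tfrac2\pi(\ln m+2)\|B\|+\|B\|^2\le1-\tfrac{\delta}{2\pi}+O(1/\ln m),$$
which is below 1 for large $m$. For (iii), the rows of $B$ have squared norm $O(\delta)$, so Theorem 1 gives $\kappa\le\|A\|_\times+O(\delta)<1$.

Finally, draw $O(\epsilon^{-2}\ln(|\mathcal D|/\epsilon))$ independent samples at accuracy $\epsilon/4$ and minimize the empirical loss, as in Hughes et al. (2015). The last assertion follows from Hoeffding's inequality and a union bound. □

**Remarks:** The algorithm of Theorem 4 does not need to compute $\kappa$. Condition (ii) exploits cancellation between margins. For a tournament with independent uniformly random margins $\pm2$, we have $\|W\|=O(\sqrt m)$ with high probability, so (ii) allows $\beta k_{max}$ of order $m^{3/2}/\ln m$. The bound of Hughes et al. is polynomial only when $\beta k_{max}$ is logarithmic.

We finally return to their chain $\mathfrak M_M$, the lazy Metropolis chain that proposes a uniformly random adjacent transposition. Let $\Delta=\max_a\sum_b|w_{ab}|$.

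**Proposition 1.** *Assume the uniform prior.*

*(i) If $\kappa<1$, the inverse spectral gap of $\mathfrak M_M$ is at most $m^3\varphi^{-\Delta}/(1-\kappa)$.*

*(ii) There is a sequence of instances with $\kappa\to0$ on which $\mathfrak M_M$ has mixing time $\exp(\Omega(m^{1/19}))$.*

**Proof:** For (i), let $\pi$ be the posterior on rankings, and let $f$ be a function of the ranking. In (5), condition only on the order of the alternatives other than $a$. This can only increase the expected conditional variance.

The $m$ possible insertions of $a$ form a path of adjacent transpositions, and each has conditional probability at least $\varphi^\Delta/m$. The conditional variance is at most $m/4$ times the sum of the squared increments of $f$ along the path. Each transposition belongs to two such paths. Hence
$$(1-\kappa)\operatorname{Var}_\pi(f)\le\frac{m^2\varphi^{-\Delta}}2\sum_{\{V,V'\}}\min\{\pi(V),\pi(V')\}\,(f(V)-f(V'))^2,$$
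where the sum runs over adjacent rankings. This sum is $2(m-1)$ times the Dirichlet form of $\mathfrak M_M$.

For (ii), apply Lemma 3 to $B=0$ with even prior odds, and round as in Theorem 2. Then $\kappa=O(1/m_0)$. Alternative $d$ lies on each side of position $\lfloor m/2\rfloor$ with probability $1/2+o(1)$. To change sides it must visit that position, which has probability $e^{-\Omega(m_0^4)}$. The conductance is therefore $e^{-\Omega(m_0^4)}$, and $m_0^4=\Omega(m^{1/19})$. □

The experiments of Hughes et al. use $\varphi=0.9$, margins scaled to $[-1,1]$, and $m\le11$. These values give $\kappa<0.27$ and $\varphi^{-\Delta}<3$, so part (i) bounds the inverse gap by $5m^3$ on all their instances.

## 5 SUMMARY AND FUTURE WORK

Unless $\mathsf{NP}=\mathsf{RP}$, Bayesian rank aggregation on instances with $\kappa\le c$ can be approximated efficiently exactly when $c\le1$. This holds both for random-utility priors and for the uniform prior alone. For random-utility priors, the threshold for $\beta\|W\|$ is $2\pi/\ln m$.

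For the uniform prior we have determined only the order $1/\ln m$ of the spectral-norm threshold. What is its constant? Our hard instances use polynomially many votes and a dispersion tending to 1. Where is the threshold when either is fixed? Finally, can the crossing bias itself be approximated within a constant factor in polynomial time?

## References

H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. In *Proc. NIPS*, 2014.

J. Bartholdi, C. Tovey, and M. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6, 1989.

P. Bhakta, S. Miracle, D. Randall, and A. Streib. Mixing times of Markov chains for self-organizing lists and biased permutations. In *Proc. SODA*, 2013.

A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232, 2006.

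M. Braverman and E. Mossel. Sorting from noisy information. arXiv:0910.1191, 2009.

G. T. Cantwell and C. Moore. Belief propagation for permutations, rankings, and partial orders. *Physical Review E*, 105, 2022.

Z. Chen and S. Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994, 2026.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

G. R. W. Greaves and H. Zhu. Spectral gap of biased adjacent-transposition chains. arXiv:2603.26303, 2026.

H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *Proc. FOCS*, 2006.

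D. Hughes, K. Hwang, and L. Xia. Computing optimal Bayesian decisions for rank aggregation via MCMC sampling. In *Proc. UAI*, 2015.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

S. Łojasiewicz. Sur le problème de la division. *Studia Mathematica*, 18, 1959.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44, 1957.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory*, 68, 2022.

D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

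A. Sly. Computational transition at the uniqueness threshold. In *Proc. FOCS*, 2010.

A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42, 2014.

S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

W. H. Young. On a certain series of Fourier. *Proceedings of the London Mathematical Society*, 11, 1913.
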